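\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, mathtools}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\bu}{\mathbf u}

\title{\LARGE \bf Data-driven nonlinear MPC from one noisy input/output trajectory: three regimes of sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a single experiment must be to obtain $\eps$-optimal control of an unknown nonlinear input/output system. The recorded outputs carry i.i.d.\ noise of arbitrary size with a known sub-exponential law. The system is smooth, has a known lag, evolves in a compact set, and can be steered to an equilibrium with controllable linearization. If this linearization has no eigenvalue outside the unit circle, polynomially many samples suffice, with an exponent independent of the noise. If it has no eigenvalue on the unit circle and the dynamics are locally reversible, $\eps^{-O((\log\log(1/\eps))^2)}$ samples suffice. Both bounds are attained by model predictive control (MPC) with a kernel model. Under exact online measurements, it is $\eps$-optimal and exponentially stabilizing for all states reachable from the equilibrium in a prescribed time. Moreover, we give two lower bounds, valid for adaptive experiments and sufficiently strong Gaussian noise. No noise-independent exponent exists in general in the second case, and $\exp(\eps^{-c})$ samples can be necessary if eigenvalues on and outside the unit circle coexist.
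\end{abstract}

\section{Introduction}

Model predictive control (MPC) chooses its input by optimizing over the predictions of a model~\cite{GP}. A long horizon can replace terminal conditions, and cost detectability extends this fact to costs that weight only inputs and outputs~\cite{GMTT,KZG}. When the model is learned, stability survives errors that are small in proportion to the distance from the set point~\cite{SWSBM,MWPNG}. Bold, Schimperna, Worthmann and K\"ohler~\cite{BSWK} proved this for nonlinear input/output (NARX) models and verified the error bound for kernel interpolation of exact samples. They name general noise as an open direction.

Output noise is a particular obstacle for input/output models, because the measured outputs are also the \emph{arguments} of the model. Regression is then biased however long the record is~\cite{Sod}, and the bias can destabilize MPC (Example~\ref{ex:bias}). To our knowledge, the closed-loop guarantees available for nonlinear input/output data, e.g., \cite{BSWK,SBSWA,LLWX}, need exact data or small noise. Finite-sample bounds such as~\cite{ZSM,SBKD} allow large noise in the dynamics but use exact regressors. Deconvolution removes the bias, but for independent samples and Gaussian noise it converges only logarithmically~\cite{FT}, so it needs exponentially many samples.

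For deterministic dynamics, Sch\"otz~\cite{Sch} obtains polynomial rates from known initial states or dense sampling in time. The work closest to our setting is that of Lalley and Nobel~\cite{Lal,LN}; see also~\cite{MMP}. They denoise a trajectory of an expansive map by averaging over similar windows, provided that the noise is small and bounded. They also show that Gaussian noise cannot be removed from typical chaotic trajectories, and they ask whether estimation remains possible in that case.

This paper bounds the length $K(\eps)$ of one noisy experiment, without resets, that is needed for $\eps$-optimal control. We consider smooth NARX systems of known lag on a compact invariant set that can be steered to an equilibrium with controllable linearization $(A,B)$. The noise is i.i.d.\ with a known sub-exponential law. Performance is evaluated with exact online measurements, from states reachable in a prescribed time. The spectrum of $A$ separates three regimes.
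\begin{enumerate}
\item[(a)] If no eigenvalue lies outside the unit circle, then $K(\eps)=O(\eps^{-c})$ with $c$ independent of the noise.
\item[(b)] If no eigenvalue lies on the unit circle and the system is locally reversible, then $K(\eps)\le\eps^{-C(\log\log(1/\eps))^2}$. For one such class, $K(\eps)$ exceeds any given power of $1/\eps$ once the Gaussian noise is strong enough.
\item[(c)] There is a locally reversible class with eigenvalues both on and outside the unit circle for which $K(\eps)\ge\exp(\eps^{-c})$ under sufficiently strong Gaussian noise.
\end{enumerate}
The upper bounds use an open-loop experiment, a denoising step, and then kernel interpolation and MPC as in~\cite{BSWK}. They require no contraction, mixing or expansiveness away from the equilibrium. The lower bounds hold for every experiment and every design method.

The idea behind (a) and (b) is to use the equilibrium as a reference point. In (b) the noise prevents us from holding the system there, but we can give weight to those parts of the record in which it happened to rest there before and after an input pulse. Such excursions are locally unique, so averaging over them produces nearly exact samples. Single excursions need not be recognized, because only weighted averages are estimated.

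Section~\ref{sec:problem} states the problem and the MPC scheme, and Section~\ref{sec:stability} determines the model accuracy that MPC needs. Section~\ref{sec:models} constructs the model and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusions} concludes.

\medskip
\noindent\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $[a:b]=\Z\cap[a,b]$. The vector $y(b:a)$ stacks $y(b),\dots,y(a)$. The constants $c,C>0$ may change from line to line. They may depend on the class of systems, the weights, the kernel and the time $T$ introduced below, but not on the individual system, the accuracy, the horizon or the noise. Further dependencies are shown by subscripts.

\section{Problem formulation and MPC algorithm}\label{sec:problem}

The system is
\begin{align}\label{eq:sys}
 y(k+1)&=F(x(k),u(k)),\\
 x(k)&=\big(y(k:k-\nu+1),\,u(k-1:k-\nu+1)\big),\nonumber
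\end{align}
with output $y\in\R^p$, known lag $\nu$, state $x\in\R^n$, and input $u$ in a compact box $\U\subset\R^m$ that has $0$ in its interior. We write $x^+=f(x,u)$ for the induced state dynamics and $\xi=(x,u)\in\R^d$, $d=n+m$. Let $\Omega\ni0$ be compact, let $\bar y\ge1$ bound $\|x\|$ on $\Omega$, and let $\mathbb B\subset\R^d$ be a closed ball with $\Omega\times\U$ in its interior. Fix an integer $s>2+d/2$.

\begin{assumption}\label{as:class}
The unknown $F$ belongs to a compact set $\cF\subset C^s(\mathbb B;\R^p)$. For every member of $\cF$:
\begin{enumerate}
\item $F(0,0)=0$ and $f(\Omega\times\U)\subset\Omega$;
\item the linearization $(A,B)$ of $f$ at $0$ is controllable;
\item every $x\in\Omega$ can be steered to $0$ asymptotically with inputs in $\U$.
\end{enumerate}
\end{assumption}

The system is \emph{locally reversible} if the derivative of $F$ with respect to the oldest output $y(k-\nu+1)$ is invertible on $\Omega\times\U$. We say that $\cF$ is
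\begin{itemize}
\item of \emph{type (a)} if, for every member, $A$ has spectral radius at most one;
\item of \emph{type (b)} if every member is locally reversible and has no eigenvalue of $A$ on the unit circle.
\end{itemize}

\begin{assumption}\label{as:noise}
The experiment records $u(k)$ and $\tilde y(k)=y(k)+v(k)$. The $v(k)$ are i.i.d.\ and independent of the initial state and of any randomization of the inputs. Their law is known, and $\E e^{\|v\|/\sigma}\le2$ for some $\sigma>0$.
\end{assumption}

With $Q,R\succ0$ and $\ell(y,u)=\|y\|_Q^2+\|u\|_R^2$, let
\[
 J_N(x,\bu)=\sum\nolimits_{k=0}^{N-1}\ell(y(k+1),u(k))
\]
be the cost along~\eqref{eq:sys} from $x(0)=x$. Let $V_N(x)$ be its infimum over $\bu\in\U^N$, for $0\le N\le\infty$. For a Lipschitz model $\hat F:\R^d\to\R^p$, define $\hat J_N$ and $\hat V_N$ in the same way. Algorithm~\ref{alg:mpc} is the controller studied in~\cite{BSWK}.

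\begin{algorithm}[htb]
\caption{MPC with an input/output model}\label{alg:mpc}
At each time $k$:\\
\textit{(1)} Form $x(k)$ from the most recent inputs and outputs.\\
\textit{(2)} Find a minimizer $\hat\bu$ of $\hat J_N(x(k),\cdot)$ over $\U^N$.\\
\textit{(3)} Apply the first element of $\hat\bu$ to~\eqref{eq:sys}.
\end{algorithm}

An experiment may start at the origin, and then it visits only states reachable from there. We therefore work on the set $\cR_T\subset\Omega$ of states reachable from $0$ in $T$ steps. These sets depend on $F$ and increase with $T$. A deterministic causal controller is \emph{$\eps$-optimal} if, with exact online measurements, its closed loop satisfies
\begin{equation}\label{eq:opt}
 \sum_{k=0}^\infty\ell(y(k+1),u(k))\le V_\infty(x(0))+\eps\|x(0)\|^2
\end{equation}
for all $x(0)\in\cR_T$. Online noise is treated in Corollary~\ref{cor:online}.

A \emph{procedure} of length $K$ runs one experiment of $K$ samples and returns a controller. Its inputs may be random and may depend on past measurements. Let $K(\eps)$ be the least length of a procedure that returns an $\eps$-optimal controller with probability at least $2/3$, for every $F\in\cF$ and every unknown initial state of the experiment in $\Omega$.

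\begin{example}[Regression destabilizes]\label{ex:bias}
The system $y^+=2\tanh y+u$ with $\U=[-3,3]$ and $\Omega=[-5,5]$ is of type~(b). Take i.i.d.\ uniform inputs and $v\sim\mathcal N(0,100)$. In stationarity, regression on the noisy pairs estimates
$\E[\tilde y^+\mid\tilde y,u]=g(\tilde y)+u$, where $g(\tilde y)=\E[2\tanh y\mid\tilde y]$. By symmetry $g(0)=0$, and
\[
 |g'|=|\mathrm{Cov}(2\tanh y,y\mid\tilde y)|/100\le1/10 .
\]
Use this model with $Q=R=1$. The zero input has predicted cost at most $y^2/99$, so Algorithm~\ref{alg:mpc} applies $|u|\le|y|/9$. Hence $|y^+|\ge\frac32|y|$ near the origin, for every horizon.
\end{example}

\section{Stability analysis}\label{sec:stability}

We first collect the consequences of controllability.

\begin{lemma}\label{lem:ctrl}
Under Assumption~\ref{as:class} there are $r_0,B_0>0$ and $T_0\in\N$ such that, for all $F\in\cF$, the set $\cR_n$ contains the ball of radius $r_0$, every $x\in\Omega$ can be steered to $0$ in $T_0$ steps, and $V_\infty(x)\le B_0\|x\|^2$ on $\Omega$.
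\end{lemma}
\begin{proof}
By the implicit function theorem, any $x,x'$ of norm at most $r_0$ are joined in $n$ steps by inputs of norm at most $C(\|x\|+\|x'\|)$. The constants are uniform on the compact set $\cF$. Every pair $(F,x)\in\cF\times\Omega$ has an input sequence that leads into the open ball of radius $r_0$, and the same sequence works for nearby pairs. Compactness gives $T_0$, since we can wait at $0$. The resulting cost is $O(\|x\|^2)$ inside the ball and bounded outside.
\end{proof}

We also use cost detectability \cite[Prop.~1]{BSWK}, \cite{KZG}. Let $W(x(k))$ be the positive definite quadratic form
\[
 \sum_{j=0}^{\nu-1}\tfrac{\nu-j}{\nu}\|y(k-j)\|_Q^2+\sum_{j=1}^{\nu-1}\tfrac{\nu-j+1}{\nu}\|u(k-j)\|_R^2 .
\]
Along every NARX system, and hence also along the model,
\begin{equation}\label{eq:W}
 W(x^+)\le(1-\tfrac1\nu)W(x)+\ell(y^+,u).
\end{equation}

The next theorem is a quantitative variant of \cite[Thm.~2]{BSWK}. What matters below is that the model must be accurate only on a set $\cR_{T'}$ that does not grow with the horizon.

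\begin{theorem}\label{thm:mpc}
Let Assumption~\ref{as:class} hold and fix $T\in\N$ and $\bar L>0$. There are $T'\ge n$, $C_1>1$ and $\lambda\in(0,1)$ with the following property. Let $F\in\cF$, $0<\eps\le\frac12$, $N\ge C_1\log(1/\eps)$ and $\eta\le C_1^{-N}\eps$. Let $\hat F$ be $\bar L$-Lipschitz with
\begin{equation}\label{eq:prop}
 \|\hat F(\xi)-F(\xi)\|\le\eta\|\xi\|\qquad\forall\,\xi\in\cR_{T'}\times\U .
\end{equation}
Then Algorithm~\ref{alg:mpc} is $\eps$-optimal, and
\begin{equation}\label{eq:exp}
 \|x(k)\|\le C_1\lambda^k\|x(0)\|\qquad\forall\,x(0)\in\cR_T .
\end{equation}
\end{theorem}
\begin{proof}
In this proof $C$ may depend on $\bar L$, and $C_1$ is chosen last. We may assume $T\ge n$.

\emph{Step 1: Truncation.} Let $Y_N=V_N+W$. There are $0<c_1<c_2$ with $c_1\|x\|^2\le W\le Y_N\le c_2\|x\|^2$ on $\Omega$ for all $N$. Put $\lambda_0=1-c_1/(\nu c_2)$. Along an optimal $N$-step trajectory, \eqref{eq:W} gives
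\[
 Y_{N-i-1}(x_{i+1})\le Y_{N-i}(x_i)-\tfrac1\nu W(x_i)\le\lambda_0Y_{N-i}(x_i).
\]
Thus $\|x_N\|^2\le C\lambda_0^N\|x\|^2$, and
\begin{equation}\label{eq:trunc}
 V_\infty(x)\le V_N(x)+V_\infty(x_N)\le V_N(x)+C\lambda_0^N\|x\|^2 .
\end{equation}

\emph{Step 2: Confinement.} Summing~\eqref{eq:W} yields $c_3$ such that every trajectory of the system or the model with cost at most $(B_0+1)\|x_0\|^2$ satisfies
\begin{equation}\label{eq:l2}
 \sum\nolimits_i\|x_i\|^2+\|\bu\|^2\le c_3\|x_0\|^2 .
\end{equation}
A finite trajectory of the system with $\sum_i\|x_i\|^2\le b$ has at most $b/r_0^2$ states outside $\cR_n$. Hence
\begin{equation}\label{eq:conf}
 x_0\in\cR_S,\ S\ge n\quad\Longrightarrow\quad x_i\in\cR_{S+\lceil b/r_0^2\rceil}\ \ \forall i .
\end{equation}
Let $\lambda_1=(1+\lambda_0)/2$. By~\eqref{eq:conf} there is $T_1$ such that a trajectory from $\cR_T$ stays in $\cR_{T_1}$ as long as $Y_\infty$ contracts by the factor $\lambda_1$ at each step. Set $T'=T_1+\lceil4c_3\bar y^2/r_0^2\rceil$.

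\emph{Step 3: Prediction error.} Fix $x\in\cR_{T_1}$ and $\bu\in\U^N$ with $\|\bu\|^2\le c_3\|x\|^2$. Let $x_j$ and $\hat x_j$ be the true and predicted states. If $x_j\in\cR_{T'}$, then
\[
 \|\hat x_{j+1}-x_{j+1}\|\le C\|\hat x_j-x_j\|+\eta\|(x_j,u_j)\| .
\]
Since $\|x_j\|\le C^N\|x\|$, it follows that
\begin{equation}\label{eq:pred}
 \Big(\sum\nolimits_{j\le i}\|\hat x_j-x_j\|^2\Big)^{1/2}\le C^N\eta\|x\|
\end{equation}
whenever $x_0,\dots,x_{i-1}\in\cR_{T'}$.

The true optimal trajectory stays in $\cR_{T'}$ by \eqref{eq:l2} and~\eqref{eq:conf}. So, for large $C_1$,
\[
 \hat V_N(x)\le V_N(x)+C^N\eta\|x\|^2\le(B_0+1)\|x\|^2 .
\]
Consequently $\hat\bu$ and its predicted trajectory satisfy~\eqref{eq:l2}. Suppose that the true states under $\hat\bu$ lie in $\cR_{T'}$ up to time $i-1$. Then~\eqref{eq:pred} gives $\sum_{j\le i}\|x_j\|^2\le4c_3\bar y^2$, so $x_i\in\cR_{T'}$. By induction \eqref{eq:pred} holds with $i=N$, and
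\[
 J_N(x,\hat\bu)\le V_N(x)+C^N\eta\|x\|^2 .
\]

\emph{Step 4: Decrease.} For the applied input $u$ we have $\ell(y^+,u)+V_{N-1}(x^+)\le J_N(x,\hat\bu)$ and $\|x^+\|\le C\|x\|$. With~\eqref{eq:trunc},
\begin{equation}\label{eq:dec}
 \ell(y^+,u)+V_\infty(x^+)\le V_\infty(x)+\eps'\|x\|^2,
\end{equation}
where $\eps'=C\lambda_0^N+C^N\eta$. The ratio $\eps'/\eps$ is as small as we wish if $C_1$ is large. Adding~\eqref{eq:W} gives
$Y_\infty(x^+)\le(\lambda_0+\eps'/c_1)Y_\infty(x)\le\lambda_1Y_\infty(x)$.
By Step~2 the argument can be repeated at every time, which proves~\eqref{eq:exp}. Summing~\eqref{eq:dec} proves~\eqref{eq:opt}.
\end{proof}

\section{Denoising and kernel interpolation: Data-driven models}\label{sec:models}

With $N$ of order $\log(1/\eps)$, Theorem~\ref{thm:mpc} asks for a model error that is a power of $\eps$. We obtain it by converting the noisy record into a set of almost exact samples.

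\subsection{Three auxiliary results}

Polynomials of the true outputs have unbiased estimators. This device is classical in measurement error models~\cite{Ste}. For a polynomial $\Pi$ in $y=(y(k))_{k\in I}$, with $I$ finite, define $\Pi^\sharp$ by linearity and
\[
 \sum\nolimits_\alpha(y^\alpha)^\sharp\,t^\alpha/\alpha!=e^{t\cdot y}/\,\E e^{t\cdot v},\qquad v=(v(k))_{k\in I}.
\]

\begin{lemma}\label{lem:deconv}
We have $\E\Pi^\sharp(y+v)=\Pi(y)$. If $\|y(k)\|\le\bar y$ for all $k\in I$, then
$\E|(y^\alpha)^\sharp(y+v)|^2\le(|\alpha|!)^2C_\sigma^{|\alpha|+|I|}$.
\end{lemma}
\begin{proof}
On the complex polydisc of radius $1/(2\sigma\sqrt p)$,
\[
 |\E e^{t(k)\cdot v(k)}-1|\le\E e^{\|v(k)\|/(2\sigma)}-1\le\sqrt2-1<\tfrac12 .
\]
Cauchy's estimate gives
\[
 |(y^\alpha)^\sharp(\tilde y)|\le\alpha!\,(2\sigma\sqrt p)^{|\alpha|}\prod\nolimits_{k\in I}2e^{\|\tilde y(k)\|/(2\sigma)},
\]
which implies the second claim. It also allows us to take expectations term by term in the generating function, which gives the first.
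\end{proof}

Next, we approximate a product of many cutoffs by a polynomial of nearly linear degree. Truncating a product by \emph{total} degree is an idea of Sherstov~\cite{She}, and the cutoffs are iterated convolutions as in~\cite[Sec.~1.3]{Hor}.

\begin{lemma}\label{lem:poly}
Let $0<r\le1$ and $\Gamma\ge2$. There are functions $\phi_c:[-\bar y,\bar y]\to[0,1]$, $c\in\R$, with $\phi_c(y)=1$ for $|y-c|\le r$ and $\phi_c(y)=0$ for $|y-c|>2r$, such that the following holds. Every product $\prod_{i=1}^q\phi_{c_i}(y_i)$ with $q\le\Gamma$ is within $e^{-\Gamma}$, on $[-\bar y,\bar y]^q$, of a polynomial of total degree at most $D=\lceil C_r\Gamma\log\Gamma\rceil$ whose coefficients have absolute sum at most $C_r^D$.
\end{lemma}
\begin{proof}
Let $a=r/(6\bar y)$ and $b=a/(1+\log D)$. Let the $U_i$ be independent and uniform on $[-1,1]$, and set
\begin{align*}
 Z&=a(U_{-1}+U_0)+b\sum\nolimits_{i=1}^DU_i/i,\\
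 \phi_c(\bar y\cos t)&=\mathbb P\big(|\bar y\cos(t+Z)-c|\le3r/2\big).
\end{align*}
The right-hand side is even and $2\pi$-periodic in $t$. Since $\bar y|Z|\le r/2$, the function $\phi_c$ takes the stated values.

Its Chebyshev coefficients satisfy $|\alpha_j|\le2|\E e^{\ii jZ}|$. This expectation is a product of factors of the form $\sin(x)/x$. For $j\ge1$, bound the factors of $U_{-1},U_0,U_1,\dots,U_h$ by $1/|x|$, where $h=\lfloor b\min\{j,D\}/e\rfloor$, and bound the others by one. As $h!/(bj)^h\le e^{-h}$, we get
\[
 |\alpha_j|\le C_r(1+j)^{-2}e^{-b\min\{j,D\}/e},\qquad j\ge0 .
\]
Expand the product and discard the terms with $\sum_ij_i>D$. These terms have $\sum_i\min\{j_i,D\}\ge D$, so their sum is at most $C_r^qe^{-bD/e}$. This is at most $e^{-\Gamma}$ if $D$ is a sufficiently large multiple of $\Gamma\log\Gamma$. Finally, the coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. The retained terms therefore have absolute coefficient sum at most $C_r^q3^D$.
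\end{proof}

The third lemma carries hyperbolicity from the equilibrium to every reachable point. The link between transversal homoclinic orbits and invertible difference operators is due to Palmer~\cite{Pal}. The additional observation is that repeating a loop always produces transversality. From now on, fix $T\ge n$, so that $T\ge\nu$, and write
\[
 z=(\xi(T),y(T+1))
\]
for the point of the graph of $F$ that a trajectory visits at time~$T$.

\begin{lemma}\label{lem:loop}
Let $\cF$ satisfy Assumption~\ref{as:class} and be of type~(b). There are $M_0\in\N$, $r_1>0$ and $\lambda\in(0,1)$ with the following property. For all $F\in\cF$ and $\xi^*\in\cR_T\times\U$ there is a trajectory $(x^*,u^*)$ on $\Z$ that visits $\xi^*$ at time $T$ and has $x^*(k)=0$ for $k\le0$ and $k\ge M_0$, and $u^*(k)=0$ for $k\notin[0:M_0-1]$. If $L>T+\nu$ and a trajectory in $\Omega\times\U$ satisfies
\[
 \|y(k)-y^*(k)\|\le r_1,\quad\|u(k)-u^*(k)\|\le\kappa\le1
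\]
for $|k|\le L$, then $\|z-z^*\|\le C(\kappa+\lambda^L)$.
\end{lemma}
\begin{proof}
Call an input sequence of length $T_2=T+1+T_0$ a \emph{loop} if it steers $0$ to $0$. By Lemma~\ref{lem:ctrl}, some loop visits $\xi^*$ at time $T$.

Regard~\eqref{eq:sys} as a recursion for $\mathbf y(k)=y(k:k-\nu+1)$ driven by the inputs. Its Jacobians with respect to $\mathbf y$ are block companion matrices, and they are invertible by local reversibility. Let $A_0$ be the Jacobian at the origin. The matrix $A$ is block triangular, with diagonal blocks $A_0$ and a nilpotent matrix. Hence $A_0$ is hyperbolic. Let $E^u$ and $E^s$ be its unstable and stable subspaces, and let $P^u$ be the projection onto $E^u$ along $E^s$.

Let $H$ be the product of the Jacobians along the loop, and put $\Delta_i=\det(P^uH^i|_{E^u})$. This number is a fixed entry of $G^i$, where $G$ is the exterior power of $H$ of order $\dim E^u$. Since $G$ is invertible, the Cayley--Hamilton theorem expresses $G^0$ as a linear combination of $G^1,\dots,G^{2^n}$. As $\Delta_0=1$, we have $\Delta_i\ne0$ for some $i\in[1:2^n]$. (If $E^u=\{0\}$, take $i=1$.) Let $(x^*,u^*)$ run through the loop $i$ times, starting at time $0$, and rest at the origin otherwise. Set $M_0=2^nT_2$.

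Let $A(k)$ be the Jacobians along this trajectory, and define
\[
 (\mathcal Ae)(k)=e(k+1)-A(k)e(k)\quad\text{on }\ell^\infty(\Z;\R^{\nu p}).
\]
This is a finite-rank perturbation of the invertible operator with $A(k)\equiv A_0$, so it is Fredholm of index zero. If $\mathcal Ae=0$, boundedness forces $e(0)\in E^u$ and $H^ie(0)\in E^s$. Then $e(0)=0$ because $\Delta_i\ne0$, and so $e=0$. Thus $\mathcal A$ is invertible. The pairs consisting of a system and one of its loops form a compact set, and the same $i$ works for nearby pairs. We can therefore choose $i$ such that $\|\mathcal A^{-1}\|\le C$ uniformly.

Now let $e=\mathbf y-\mathbf y^*$ and $L'=L-T-\nu$. For $|k-T|\le L'$, Taylor's formula gives
\[
 \|(\mathcal Ae)(k)\|\le C(r_1\|e(k)\|+\kappa).
\]
Put $\psi(k)=\max\{\lambda^{|k-T|}-\lambda^{L'},0\}$. Then
\begin{align*}
 \mathcal A(\psi e)(k)&=\psi(k)(\mathcal Ae)(k)\\
 &\quad+(\psi(k+1)-\psi(k))\,e(k+1),
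\end{align*}
and $|\psi(k+1)-\psi(k)|\le(\lambda^{-1}-1)(\psi(k+1)+\lambda^{L'})$. Hence
\[
 \|\psi e\|_\infty\le C(r_1+\lambda^{-1}-1)\|\psi e\|_\infty+C(\kappa+\lambda^{L'}).
\]
Choose $r_1$ and $1-\lambda$ so small that the first term can be absorbed. Since $\psi(T)=1-\lambda^{L'}$ and $e$ is bounded, $\|e(T)\|\le C(\kappa+\lambda^L)$. Lipschitz continuity of $F$ completes the proof.
\end{proof}

\subsection{Experiment and denoising}

Choose an integer $M>T$ and a small accuracy $\delta>0$. Set $\mu=\delta^{M^3}$ and
\[
 L=\begin{cases}\lceil\delta^{-5}\rceil&\text{for type (a)},\\ \lceil M\log(1/\delta)\rceil&\text{for type (b)}.\end{cases}
\]
The experiment consists of $K_0$ consecutive rounds of length $2M+2L$ with independent inputs. Each round applies, in this order:
\begin{itemize}
\item $M$ independent uniform inputs from $\U$ (the \emph{approach});
\item $\tau$ zeros, with $\tau$ uniform on $[1:L]$ (the \emph{pause});
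\item $M$ independent uniform inputs $\bu$ (the \emph{pulse});
\item $2L-\tau$ zeros.
\end{itemize}
Within a round, time is counted from the start of the pulse. In particular, $z$ involves only outputs at positive times.

A \emph{test} consists of a pause length $t$, a point $\bar\bu\in\delta^2\Z^{mM}$ within sup-distance $\delta^2$ of $\U^M$, and a function $\Phi\in[0,1]$ of the true outputs. It assigns to a round the weight
\[
 w=\chi\,\Phi,\qquad\chi=\mathbf 1\{\tau=t,\ \|\bu-\bar\bu\|_\infty\le\delta^2\}.
\]
Each test comes with a polynomial $\Pi$ such that $|\Pi-\Phi|\le\mu^2$.

For type~(a), we use all $t\in[\nu:L]$ and
\begin{equation}\label{eq:Phia}
 \Phi=\Pi=\prod\nolimits_{k=1-t}^{0}\big(1-L^{-1/2}\|y(k)\|^2\big).
\end{equation}
For type~(b), we use $t=L$ and all functions
\begin{equation}\label{eq:Phib}
 \Phi=\prod\nolimits_{k=-L}^{L}\prod\nolimits_{i=1}^p\phi_{c_i(k)}(y_i(k)),
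\end{equation}
where $c_i(k)\in M^{-1}\Z\cap[-2\bar y,2\bar y]$ and $c_i(k)=0$ for $k\notin[1:M]$. Here $\phi_c$ and $\Pi$ come from Lemma~\ref{lem:poly} with $r=1/M$ and $\Gamma=\max\{(2L+1)p,\,2\log(1/\mu)\}$.

\begin{algorithm}[htb]
\caption{Denoising}\label{alg:den}
Let $g=(1,z,\|z\|^2)$ and $\cZ=\emptyset$. For each test:\\
\textit{(1)} Average $\chi\,(\Pi g)^\sharp(\tilde y)$ over the rounds, treating the inputs in $z$ as coefficients. Call the result $(m_0,m_1,m_2)$.\\
\textit{(2)} If $m_0\ge\mu$ and $m_2/m_0-\|m_1/m_0\|^2\le\delta^2$, add the point $m_1/m_0$ to $\cZ$.
\end{algorithm}

The variance check in Step~(2) rejects unsuitable tests, so we need not know in advance which tests are useful.

\begin{theorem}\label{thm:den}
Let Assumptions~\ref{as:class} and~\ref{as:noise} hold, let $\cF$ be of type (a) or~(b), and let $T\ge n$. Fix a sufficiently large $M$, which can be chosen independently of the noise. For all small $\delta$ there is a choice of $K_0$ with total length at most
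\begin{align*}
 &C_{M,\sigma}\,\delta^{-C_M}&&\text{for type (a)},\\
 &\delta^{-C_{M,\sigma}(\log\log(1/\delta))^2}&&\text{for type (b)},
\end{align*}
such that the following holds with probability at least $1-\delta$, for every $F\in\cF$ and every initial state in $\Omega$.
\begin{enumerate}
\item[(i)] Every point of $\cZ$ is within $2\delta$ of the graph of $F$ over $\Omega\times\U$.
\item[(ii)] Every point of the graph of $F$ over $\cR_T\times\U$ is within $\delta$ of $\cZ$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: Estimation of weighted moments.} We first bound the second moment of $\chi(\Pi g)^\sharp(\tilde y)$, given the true trajectory, by a number $\Sigma$.

For type~(a), the factors in~\eqref{eq:Phia} and $g$ involve disjoint times, so $\sharp$ acts on each of them separately. The estimator of a factor in~\eqref{eq:Phia} has mean in $[0,1]$ and variance at most $C_\sigma/L$. There are at most $L$ factors, so we can take $\Sigma=C_\sigma$.

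For type~(b), we have $\Gamma\le C_M\log(1/\delta)$. Lemmas~\ref{lem:deconv} and~\ref{lem:poly} give
\[
 \log\Sigma\le C_{M,\sigma}D\log D\le C_{M,\sigma}\log\tfrac1\delta\,\big(\log\log\tfrac1\delta\big)^2 .
\]

Let $\pi$ be the empirical distribution of the states at which the rounds begin. Let $\E_\pi$ denote expectation for one fresh round whose initial state has law $\pi$. By Lemma~\ref{lem:deconv}, the conditional means of the statistics, each given the earlier rounds, average to $\E_\pi[\chi\Pi g]$. The deviations from these means are martingale differences, so their average has second moment at most $\Sigma/K_0$.

The number $n_{\rm t}$ of tests is at most $\delta^{-C_M}$. Take $K_0=\lceil n_{\rm t}\Sigma/(\delta\mu^4)\rceil$, which gives the stated lengths. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ all tests satisfy
\begin{equation}\label{eq:mom}
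 \|(m_0,m_1,m_2)-\E_\pi[wg]\|\le C\mu^2 .
\end{equation}
We assume~\eqref{eq:mom} from now on. The remaining steps are valid for every distribution $\pi$ on $\Omega$.

\emph{Step 2: Proof of (i).} Suppose $m_0\ge\mu$. By~\eqref{eq:mom}, the mean and variance computed in Algorithm~\ref{alg:den} differ by at most $C\mu\le\delta^2/4$ from those of $z$ under the weight $w/\E_\pi w$. For an accepted test, the weighted variance is thus at most $5\delta^2/4$. Some value of $z$ is then within $\sqrt5\,\delta/2$ of the weighted mean. Every value of $z$ lies on the graph, so (i) follows.

For (ii), fix $z^*=(\xi^*,F(\xi^*))$ with $\xi^*\in\cR_T\times\U$. By the same comparison, it suffices to find a test with
\begin{equation}\label{eq:good}
 \E_\pi w\ge2\mu,\qquad\E_\pi[w\|z-z^*\|^2]\le\tfrac14\delta^2\,\E_\pi w .
\end{equation}
We take $M\ge T_0$. We will use that $M$ uniform inputs lie within $\kappa\le1$ of a prescribed sequence in $\U^M$ with probability at least $(c\kappa)^{mM}$.

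\emph{Step 3: Type (a).} Let $x_j$ and $y_j$ be the state and output $j$ zero inputs after the end of the approach. Put
\[
 \Pi_t=\prod\nolimits_{j=1}^t(1-L^{-1/2}\|y_j\|^2),\qquad a_t=\E_\pi\Pi_t .
\]
The Schur form of $A$ gives $\|A^j\|\le C(1+j)^n$. Suppose $\|x_0\|\le L^{-2n-3}$. We claim that $\|x_j\|\le L^{-n-2}$ for all $j\le L$. Indeed, $f(x,0)=Ax+O(\|x\|^2)$, so for large $L$ induction and variation of constants yield
\[
 \|x_j\|\le CL^n\big(L^{-2n-3}+L\cdot L^{-2n-4}\big)\le L^{-n-2}.
\]
In this case $\Pi_L\ge\frac12$. The condition on $x_0$ holds, for small $\delta$, if the approach is within $L^{-2n-4}$ of a sequence that steers the initial state to $0$. Hence $a_L\ge L^{-CM}$.

The sequence $a_t$ is nonincreasing with $a_0=1$. So the product of the ratios $a_{t-\nu}/a_t$ over the multiples $t$ of $\nu$ in $[\nu:L]$ is at most $L^{CM}$. For at least one such $t$,
\[
 a_{t-\nu}\le(1+CML^{-1}\log L)\,a_t .
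\]
Since $t\ge\nu$, we have $\|x_t\|^2=\sum_{j=t-\nu+1}^t\|y_j\|^2$, and therefore $\Pi_{t-\nu}\ge\Pi_t(1+L^{-1/2}\|x_t\|^2)$. Taking expectations gives
\begin{equation}\label{eq:small}
 \E_\pi[\Pi_t\|x_t\|^2]\le CML^{-1/2}(\log L)\,a_t .
\end{equation}

Use this $t$, and let $\bar\bu$ be the grid point nearest to a pulse that produces $z^*$ from $x(0)=0$. The indicator $\chi$ is independent of $(\Pi_t,x_t)$, so
\[
 \E_\pi w\ge L^{-1}(c\delta^2)^{mM}a_L\ge\delta^{CM}\ge2\mu
\]
for large $M$. On $\{\chi=1\}$ we have $\|z-z^*\|\le C(\|x_t\|+\delta^2)$. As $L^{-1/2}\log L=o(\delta^2)$, inequality~\eqref{eq:small} implies~\eqref{eq:good}.

\emph{Step 4: Type (b).} Take $M\ge M_0$ with $3\sqrt p/M\le r_1$ and $\lambda^M\le e^{-2}$. Let $(x^*,u^*)$ be the trajectory from Lemma~\ref{lem:loop}. Choose the grid points $\bar\bu$ and $c$ nearest to its inputs and outputs. If $w>0$, the lemma applies with $\kappa=C\delta^2$, and
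\[
 \|z-z^*\|\le C(\delta^2+\lambda^L)\le C\delta^2\le\delta/2 .
\]

Now suppose that $\tau=L$, that the approach is within $\kappa'=\delta^2C^{-L}$ of a sequence steering the initial state to $0$, and that the pulse is within $\kappa'$ of $u^*$. For a large enough constant $C$, Lipschitz continuity gives $\|y(k)-y^*(k)\|\le1/(2M)$ for $|k|\le L$. Then $w=1$. Hence
\[
 \E_\pi w\ge L^{-1}(c\kappa')^{2mM}\ge e^{-CML}\ge\delta^{CM^2}\ge2\mu
\]
for large $M$. This proves~\eqref{eq:good}.
\end{proof}

\subsection{Kernel interpolation and main result}

Let the kernel have a native space that is norm-equivalent to the Sobolev space $H^s(\R^d)$, e.g., a Mat\'ern kernel~\cite{Wen}. Put $h=\delta^{1/s}$. Starting from the exact sample $(0,0)$, add points $(\xi_i,y_i)\in\cZ$ to obtain a maximal family in which the $\xi_i$ are at least $h$ apart. Let $\hat F$ be its componentwise kernel interpolant.

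\begin{proposition}\label{prop:kernel}
Suppose that $\cZ$ satisfies (i) and (ii) of Theorem~\ref{thm:den} and that $\delta$ is small. Then $\hat F$ is $\bar L$-Lipschitz and
\[
 \|\hat F(\xi)-F(\xi)\|\le C\sqrt h\,\|\xi\|\qquad\forall\,\xi\in\cR_T\times\U,
\]
where $\bar L$ and $C$ do not depend on $T$ or $\delta$.
\end{proposition}
\begin{proof}
Multiply $F$ by a fixed cutoff to obtain $\bar F\in H^s(\R^d)$ that equals $F$ near $\Omega\times\U$. By~(i), the residuals $e_i=y_i-\bar F(\xi_i)$ are $O(\delta)$, and there are at most $Ch^{-d}$ nodes. Let $\psi$ be smooth, supported in the ball of radius $\frac12$, with $\psi(0)=1$. Then $\bar F+\sum_ie_i\psi((\cdot-\xi_i)/h)$ interpolates the data. The summands do not overlap, so their sum has squared $H^s$ norm at most $Ch^{-d}\delta^2h^{d-2s}=C$.

Kernel interpolation minimizes the native norm, so $\|\hat F\|_{H^s}\le C$. By Sobolev embedding, $\hat F$ and $G=\hat F-\bar F$ are bounded in $C^2(\R^d)$. This gives $\bar L$.

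By~(ii), every point of $\cR_T\times\U$ is within $2h$ of a node, so $\|G\|\le Ch$ on this set. This proves the claim for $\|\xi\|\ge\sqrt h$. The set contains a fixed ball around $0$, and $G(0)=0$. Taylor's formula on the sphere of radius $\sqrt h$ gives $\|DG(0)\|\le C\sqrt h$. A second application gives the claim for $\|\xi\|\le\sqrt h$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:class} and~\ref{as:noise} hold, let $\cF$ be of type (a) or~(b), and let $T\in\N$. For all small $\eps$ there is an open-loop experiment of length at most
\begin{align*}
 &C_\sigma\,\eps^{-C}&&\text{for type (a)},\\
 &\eps^{-C_\sigma(\log\log(1/\eps))^2}&&\text{for type (b)},
\end{align*}
with the following property. For every $F\in\cF$ and every initial state of the experiment in $\Omega$, with probability at least $1-\eps$, Algorithm~\ref{alg:mpc} with the model $\hat F$ and a horizon $N=O(\log(1/\eps))$ satisfies \eqref{eq:opt} and~\eqref{eq:exp} on $\cR_T$. In particular, these lengths bound $K(\eps)$.
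\end{theorem}
\begin{proof}
Take $\bar L$ from Proposition~\ref{prop:kernel}, take $T'$ and $C_1$ from Theorem~\ref{thm:mpc}, and let $N=\lceil C_1\log(1/\eps)\rceil$. The admissible error $C_1^{-N}\eps$ is at least a fixed power of $\eps$. Apply Theorem~\ref{thm:den} with $T'$ in place of $T$ and with $\delta$ a sufficiently high fixed power of $\eps$. Proposition~\ref{prop:kernel} then yields~\eqref{eq:prop}.
\end{proof}

The noisy sensor can also be used in closed loop.

\begin{corollary}\label{cor:online}
In the setting of Theorem~\ref{thm:main}, fix $F$ and let $\cR$ be the closure of $\bigcup_T\cR_T$. There are $N$, $T$, $C'$ and $\lambda\in(0,1)$ such that, for all small $\delta$, the model $\hat F$ has the following property with probability at least $1-\delta$. If Algorithm~\ref{alg:mpc} is fed $x(k)+e(k)$ with an arbitrary error $e$, then for all $x(0)\in\cR$,
\[
 \|x(k)\|^2\le C'\lambda^k\|x(0)\|^2+C'\sum\nolimits_{j<k}\lambda^{k-j}\|e(j)\|^2 .
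\]
\end{corollary}
\begin{proof}
The set $\cR$ is compact and invariant. Given $h'>0$, the set $\cR_T$ is $h'$-dense in $\cR$ for large $T$. The proof of Proposition~\ref{prop:kernel} then gives~\eqref{eq:prop} on all of $\cR\times\U$, with $\eta=C\sqrt{h+h'}$. Predictions from $x+e$ therefore have error at most $C^N(\eta\|x\|+\eta\|\bu\|+\|e\|)$ for every $\bu$. We apply this to the true minimizer and then to $\hat\bu$, using $\|\hat\bu\|^2\le C\hat V_N(x+e)$, and obtain
\[
 J_N(x,\hat\bu)^{1/2}\le V_N(x)^{1/2}+C^N(\eta\|x\|+\|e\|).
\]
Also $\|x^+\|^2\le C(\|x\|^2+J_N(x,\hat\bu))$. Choose first $N$ large and then $\eta$ small. Young's inequality and Step~4 in the proof of Theorem~\ref{thm:mpc} give $Y_\infty(x^+)\le\lambda_1Y_\infty(x)+C'\|e\|^2$, which we iterate.
\end{proof}

\section{Examples: Lower bounds}\label{sec:lower}

Both examples have $\nu=1$ and identity weights $Q$ and $R$. Fix $s\ge8$. The first class, $\cF_{\rm c}$, has the output
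\[
 y=(r_1e^{\ii\theta}-1,\ r_2e^{\ii\varphi}-1,\ \zeta)\in\mathbb C^2\times\R\cong\R^5,
\]
the sets $\U=[-1,1]^5$ and $\Omega=\{|r_j-1|\le\frac12,\ |\zeta|\le\frac12\}$, and the dynamics
\begin{align*}
 r_j^+&=1+(r_j-1+u_j)/4,\quad j=1,2,\\
 \theta^+&=\Lambda\theta+\pi u_3,\\
 \varphi^+&=\varphi+\sin\theta+\pi u_4,\\
 \zeta^+&=(\zeta+u_5)/4\pm\gamma\sin(\omega\varphi).
\end{align*}
The integer $\Lambda>1$ is an absolute constant fixed below. The class contains both signs, all $\omega\in\N$, and all $0\le\gamma\le\omega^{-s-1}/8$. The second class, $\cF_{\rm b}$, is obtained by deleting $r_1,\theta,u_1,u_3$ and setting $\varphi^+=3\varphi+\pi u_4$.

We extend the maps to $\mathbb B$ with a fixed cutoff that vanishes near $r_j=0$. Both classes are compact in $C^s$, since $\gamma\omega^s\to0$ as $\omega\to\infty$. The set $\Omega$ is invariant, $B$ is invertible, and every state can be steered to $0$ in one step. Thus Assumption~\ref{as:class} holds. In polar coordinates the Jacobians are triangular with constant nonzero diagonal, so all members are locally reversible. The eigenvalues of $A$ are $\frac14$ and $3$ for $\cF_{\rm b}$, which is therefore of type~(b). For $\cF_{\rm c}$ they are $\frac14$, $1$ and $\Lambda$.

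\begin{theorem}\label{thm:lower}
Let $T\ge1$ and $v\sim\mathcal N(0,\sigma^2I)$.
\begin{enumerate}
\item[(i)] For $\cF_{\rm b}$ and every $a>0$ there is $\sigma_0$ such that $K(\eps)\ge\eps^{-a}$ for all $\sigma\ge\sigma_0$ and all small $\eps$.
\item[(ii)] For $\cF_{\rm c}$ there is $\sigma_0$ such that $K(\eps)\ge\exp(c\,\eps^{-1/(2s+2)})$ for all $\sigma\ge\sigma_0$ and all small $\eps$.
\end{enumerate}
\end{theorem}

This noise satisfies Assumption~\ref{as:noise}, with a multiple of $\sigma$. The proof compares the two signs for one pair $(\omega,\gamma)$. The damping estimate in its last step is of the kind developed for partially expanding maps in~\cite{Tsu,Fau}; we prove the version that we need.

\begin{proof}
\emph{Step 1: A good controller reveals the sign.} Consider the state with $r_j=1$, $\theta=\zeta=0$ and $\varphi=\pi/(2\omega)$. It lies in $\cR_1$ and has $\|x\|^2\le2$. Take an input sequence that satisfies~\eqref{eq:opt} from this state, and freeze all its components except $u_5$.

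What remains is a scalar linear-quadratic problem with the known disturbance $\pm\gamma\sin(\omega\varphi(k))$, which is square summable because the cost is finite. Its unconstrained minimizer $u_5^\star$ is uniformly $O(\gamma)$, hence admissible for small $\gamma$. The Riccati recursion gives
\[
 u_5^\star(0)=\mp c_0\gamma\sum\nolimits_{k\ge0}\lambda_2^k\sin(\omega\varphi(k)),
\]
where $c_0>0$ is an absolute constant and $\lambda_2\in(0,\frac14)$ is the closed-loop pole. The first term of the sum is $1$, so the sum is at least $\frac23$. Replacing $u_5$ by $u_5^\star$ lowers the cost by at least $|u_5(0)-u_5^\star(0)|^2$, so this quantity is at most $2\eps$. If
\begin{equation}\label{eq:epsgamma}
 \eps\le c_0^2\gamma^2/5,
\end{equation}
the sign of $u_5(0)$ therefore identifies the system.

Start the experiment with $r_j=1$, $\zeta=0$ and uniformly distributed angles. Under~\eqref{eq:epsgamma}, a successful procedure must make the total variation distance between the two laws of its data at least $\frac13$.

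\emph{Step 2: Likelihoods.} The radii are known functions of the inputs. Instead of the noisy $\zeta$, we let the procedure observe $\pm\gamma\sin(\omega\varphi(k))$ in white Gaussian noise of variance $\sigma^2/4$. This loses no information. Indeed, passing this signal through the recursion for $\zeta$ gives $\zeta$ plus a Gaussian vector with covariance at most $(\frac43)^2\frac{\sigma^2}4I\preceq\sigma^2I$. Adding an independent Gaussian vector, drawn in advance, reproduces the original measurements. We condition on all such internal randomization.

Let $\E$ refer to the law under which all observations are pure noise, after adding back the constants $1$ in $y$. Given the angles, the likelihood ratio of the $k$-th observation is a positive function $P^\pm_k(\theta,\varphi)$. At each point, its conditional mean given the past is one. Its logarithm is a Laurent polynomial in the three variables $e^{\ii\theta}$, $e^{\ii\varphi}$ and $\pm e^{\ii\omega\varphi}$. Expanding the exponential in these variables gives
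\[
 P^\pm_k=\sum_{l\in\Z^2,\,j\in\Z}p_{l,j}(\pm1)^je^{\ii(l_1\theta+(l_2+j\omega)\varphi)}.
\]
For $b\ge1$ define the submultiplicative norm
\[
 |P_k|=\sum|p_{l,j}|\,b^{|l_1|+|l_2|}\gamma^{-|j|}.
\]
In the logarithm, the $j$-th power of the third variable carries the factor $\gamma^{|j|}$. Hence the logarithm has norm at most $Cb(\|G_k\|/\sigma+\sigma^{-2})$, where $G_k$ is a standard Gaussian vector independent of the past. Consequently,
\begin{equation}\label{eq:76}
 \E[\,|P_k|\mid\text{past}]\le\tfrac76\qquad\text{for }\sigma\ge\sigma_0(b),
\end{equation}
uniformly in $\omega$ and $\gamma$.

Let $\cL_k$ be the operator that pushes densities of the angles forward under the input $u(k)$. It does not increase the $L^1$ norm $\|\cdot\|_1$; all integrals use normalized measure. Put $\rho_0^\pm=1$ and $\rho^\pm_{k+1}=\cL_k(P_k^\pm\rho_k^\pm)$. Then $\int\rho_K^\pm$ is the likelihood ratio of $K$ observations, also for inputs that depend on past observations.

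\emph{Step 3: A comparison principle.} Suppose that there are a norm $\|\cdot\|_*$ with $\|1\|_*=1$, a linear map $S$ with $S1=1$ and $\int S\rho=\int\rho$, and constants $C_0\ge1$ and $\beta>0$ such that, for all inputs, all $P$ and all $\rho$,
\begin{align}
 \|P^+\rho\|_*&\le|P|\,\|\rho\|_*,\label{eq:h1}\\
 \|\cL\rho\|_*&\le\tfrac34\|\rho\|_*+C_0\|\rho\|_1,\label{eq:h2}\\
 \|S\cL(P^+\rho)-\cL(P^-S\rho)\|_1&\le\beta\,|P|\,\|\rho\|_*.\label{eq:h3}
\end{align}
By \eqref{eq:76}--\eqref{eq:h2}, we have $\E\|\rho^+_{k+1}\|_*\le\frac78\E\|\rho_k^+\|_*+C_0$, so $\E\|\rho_k^+\|_*\le8C_0$. Since $P_k^-$ is positive with conditional mean one, \eqref{eq:h3} gives
\[
 \E\|S\rho^+_{k+1}-\rho^-_{k+1}\|_1\le\E\|S\rho^+_k-\rho^-_k\|_1+10C_0\beta .
\]
The total variation distance $\frac12\E|\int\rho_K^+-\int\rho_K^-|$ is thus at most $5C_0\beta K$. Under~\eqref{eq:epsgamma}, we conclude that
\begin{equation}\label{eq:Klow}
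 K(\eps)\ge1/(15C_0\beta).
\end{equation}
It remains to construct $\|\cdot\|_*$ and $S$ for each class.

\emph{Step 4: Proof of (i).} Here $\theta$ and $l_1$ are absent. Fix $a'\in\N$, let $H$ be a large integer, and set $\gamma=3^{-(s+1)H}/8$. We will choose $\omega\in[1:3^H]$. Consider paths in $\Z$ that start at $0$ and use the moves
\begin{itemize}
\item $q\to q\pm1$, at a cost $w\ge1$;
\item $q\to q\pm\omega$, at cost $H$;
\item $q\to q/3$ for $q\in3\Z\setminus\{0\}$, at no cost.
\end{itemize}
The \emph{sign} of a path is $-1$ raised to the number of its $\omega$-moves. We claim that, for large $w$ and then all large $H$, there is $\omega$ such that any two paths of cost at most $a'H$ with the same endpoint have the same sign.

Such a path has at most $a'H/w+a'$ additive moves. The three kinds of moves change $\log_2(1+|q|)$ by at most $1$, $2H$ and $-1$, respectively. So the path has length at most $5a'H$. The number of strings in the five move symbols that satisfy these two bounds is at most
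\[
 (5a'H+1)\sum_{i\le a'H/w+a'}\binom{5a'H}{i}4^i\le3^{H/3},
\]
if $w=w(a')$ and then $H$ are large. The endpoint of a string is $q_0+q_1\omega$ with $q_0,q_1\in\Z[1/3]$, and the parity of $q_1$ determines its sign. Two strings of opposite sign therefore have the same endpoint for at most one $\omega$. This excludes at most $3^{2H/3}$ values, which proves the claim.

Let $c(q)$ be the least cost of a path to $q$, and let $\varsigma(q)$ be the sign of a cheapest path. For $\rho=\sum_q\rho_qe^{\ii q\varphi}$ set
\[
 \|\rho\|_*=\sum_q|\rho_q|(1+|q|)e^{c(q)},\qquad(S\rho)_q=\varsigma(q)\rho_q,
\]
and take $b=2e^w$. Since $(1+\omega)e^H\le\gamma^{-1}$, inequality \eqref{eq:h1} holds. The operator $\cL$ maps $e^{\ii q\varphi}$ to a unimodular multiple of $e^{\ii q\varphi/3}$ if $3$ divides $q$, and to zero otherwise. This gives~\eqref{eq:h2} with $C_0=1$.

In~\eqref{eq:h3}, the term with indices $(q,l_2,j)$ carries the factor $\varsigma(q')-(-1)^j\varsigma(q)$, where $q'=(q+l_2+j\omega)/3\in\Z$. A cheapest path to $q$ extends to a path to $q'$ with sign $(-1)^j\varsigma(q)$ and cost $c(q)+w|l_2|+H|j|$. By the claim, the factor vanishes unless this cost exceeds $a'H$. Hence \eqref{eq:h3} holds with $\beta=2e^{-a'H}$.

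Take the largest $H$ allowed by~\eqref{eq:epsgamma}. Then~\eqref{eq:Klow} gives $K(\eps)\ge c_{a'}\eps^{-a'/((2s+2)\log3)}$. As $a'$ is arbitrary, (i) follows.

\emph{Step 5: Proof of (ii).} Let $\gamma=\omega^{-s-1}/8$, $b=2e$ and $c(q)=\operatorname{dist}(q,\omega\Z)$. Write $\rho=\sum_q\rho_q(\theta)e^{\ii q\varphi}$. For an integer $\kappa\ge1$ chosen below, define
\begin{align*}
 \|g\|_{(q)}&=\|g\|_2+\frac{\kappa\|g'\|_2}{\kappa+|q|},&
 \|\rho\|_*&=\sum_qe^{c(q)}\|\rho_q\|_{(q)},\\
 \varsigma(q)&=(-1)^{\lfloor q/\omega+1/2\rfloor},&(S\rho)_q&=\varsigma(q)\rho_q .
\end{align*}
Multiplication by $e^{\ii(l_1\theta+(l_2+j\omega)\varphi)}$ increases $\|\cdot\|_*$ by at most the factor $(1+|l_1|)(1+|l_2+j\omega|)e^{|l_2|}$. This is at most $b^{|l_1|+|l_2|}\gamma^{-|j|}$, which proves~\eqref{eq:h1}.

The operator $\cL$ preserves the frequency $q$, so it commutes with $S$. Moreover, $\varsigma(q+l_2+j\omega)=(-1)^j\varsigma(q+l_2)$, and $\varsigma(q+l_2)=\varsigma(q)$ unless $c(q)+|l_2|\ge\omega/2$. This proves~\eqref{eq:h3} with $\beta=2e^{-\omega/2}$.

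For~\eqref{eq:h2}, let $g=\rho_q$ and $\tilde g=e^{-\ii q\sin\theta}g$. Let $\mathsf M_\Lambda$ be the average over rotations by multiples of $2\pi/\Lambda$, which is an orthogonal projection in $L^2$. Up to a unimodular constant,
\[
 (\cL\rho)_q(\Lambda\theta+\pi u_3)=(\mathsf M_\Lambda\tilde g)(\theta).
\]
With $\alpha_j=\pi j/8$, the number $8\|\mathsf M_8\tilde g\|_2^2$ equals
\[
 \|g\|_2^2+\sum_{j=1}^7\int e^{-2\ii q\sin\alpha_j\cos\theta}\,g(\theta+\alpha_j)\overline{g(\theta-\alpha_j)} .
\]
Split each integral with a fixed smooth cutoff that equals one near $\pi\Z$ and is supported in $I=\{\operatorname{dist}(\theta,\pi\Z)<\pi/16\}$. The sets $I+\alpha_j$ are pairwise disjoint, and so are the sets $I-\alpha_j$. The parts supported in $I$ therefore sum to at most $\|g\|_2^2$ in modulus. The other parts have no stationary point, and we integrate them by parts. For $q\ne0$ and an absolute integer $C_2\ge1$, this yields
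\[
 \|\mathsf M_8\tilde g\|_2^2\le\tfrac14\|g\|_2^2+C_2\|g\|_2(\|g\|_2+\|g'\|_2)/|q|,
\]
and hence $\|\mathsf M_8\tilde g\|_2\le\frac12\|g\|_2+C_2(\|g\|_2+\|g'\|_2)/|q|$.

Now fix $\kappa=8C_2$ and $\Lambda=8\kappa$, and note that $\|\tilde g'\|_2\le(\kappa+|q|)\|g\|_{(q)}$. For $|q|\ge\kappa$ we obtain
\[
 \|\mathsf M_\Lambda\tilde g\|_2\le\|\mathsf M_8\tilde g\|_2\le\tfrac58\|g\|_{(q)} .
\]
For $|q|<\kappa$, the Fourier series of $\tilde g$ gives
\[
 \|\mathsf M_\Lambda\tilde g\|_2\le\Big|\int\tilde g\Big|+\frac{\|\tilde g'\|_2}\Lambda\le\|\rho\|_1+\tfrac14\|g\|_{(q)} .
\]
In both cases $\|(\cL\rho)_q'\|_2\le\|\tilde g'\|_2/\Lambda$, so the derivative contributes at most $\frac18\|g\|_{(q)}$ to $\|(\cL\rho)_q\|_{(q)}$. Summing over $q$ proves~\eqref{eq:h2} with $C_0=2\kappa e^\kappa$, independently of $\omega$.

By~\eqref{eq:Klow}, we have $K(\eps)\ge ce^{\omega/2}$ whenever~\eqref{eq:epsgamma} holds. The largest admissible $\omega$ is of order $\eps^{-1/(2s+2)}$, which proves~(ii).
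\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under Assumptions~\ref{as:class} and~\ref{as:noise}, one input/output record with output noise of any size suffices for exponentially stabilizing, near-optimal MPC of systems of type (a) or~(b). The required length is polynomial for type~(a) and almost polynomial for type~(b). If marginal and unstable modes coexist, every method may need exponentially many samples. The exponents in the upper bounds are large, so the results describe scaling and do not yet give a practical experiment design.

Three questions remain open here. We do not know whether type~(b) admits a polynomial bound at each fixed noise level; Theorem~\ref{thm:lower} shows only that the exponent would have to grow with the noise. We also do not know whether local reversibility can be dropped for type~(b), or whether the rates persist when the noise law is unknown.

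\begin{thebibliography}{99}

\bibitem{GP} L.~Gr\"une and J.~Pannek, \emph{Nonlinear Model Predictive Control}, 2nd~ed. Springer, 2017.

\bibitem{GMTT} G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel, ``Model predictive control: for want of a local control Lyapunov function, all is not lost,'' \emph{IEEE Trans. Automat. Control}, vol.~50, 2005.

\bibitem{KZG} J.~K\"ohler, M.~N. Zeilinger, and L.~Gr\"une, ``Stability and performance analysis of NMPC: detectable stage costs and general terminal costs,'' \emph{IEEE Trans. Automat. Control}, vol.~68, 2023.

\bibitem{SWSBM} I.~Schimperna, K.~Worthmann, M.~Schaller, L.~Bold, and L.~Magni, ``Data-driven model predictive control: asymptotic stability despite approximation errors exemplified in the Koopman framework,'' preprint, 2025.

\bibitem{MWPNG} R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto, ``Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality,'' arXiv:2604.08521, 2026.

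\bibitem{BSWK} L.~Bold, I.~Schimperna, K.~Worthmann, and J.~K\"ohler, ``Exponential stability of data-driven nonlinear MPC based on input/output models,'' arXiv:2603.16808, 2026.

\bibitem{Sod} T.~S\"oderstr\"om, ``Errors-in-variables methods in system identification,'' \emph{Automatica}, vol.~43, 2007.

\bibitem{SBSWA} R.~Str\"asser, J.~Berberich, M.~Schaller, K.~Worthmann, and F.~Allg\"ower, ``Koopman meets input-output data: data-driven output-feedback control of nonlinear systems with closed-loop guarantees,'' arXiv:2606.07758, 2026.

\bibitem{LLWX} W.~Liu, Y.~Li, G.~Wang, and L.~Xie, ``Data-driven kernel-based predictive control with stability and robustness guarantees,'' arXiv:2607.02851, 2026.

\bibitem{ZSM} I.~Ziemann, H.~Sandberg, and N.~Matni, ``Single trajectory nonparametric learning of nonlinear dynamics,'' arXiv:2202.08311, 2022.

\bibitem{SBKD} L.~Simpson, K.~Baumg\"artner, J.~K\"ohler, and M.~Diehl, ``Finite-sample bounds for multi-output system identification,'' arXiv:2603.19073, 2026.

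\bibitem{FT} J.~Fan and Y.~K. Truong, ``Nonparametric regression with errors in variables,'' \emph{Ann. Statist.}, vol.~21, 1993.

\bibitem{Sch} C.~Sch\"otz, ``Nonparametric estimation of ordinary differential equations: Snake and Stubble,'' arXiv:2407.14989, 2024.

\bibitem{Lal} S.~P. Lalley, ``Beneath the noise, chaos,'' \emph{Ann. Statist.}, vol.~27, 1999.

\bibitem{LN} S.~P. Lalley and A.~B. Nobel, ``Denoising deterministic time series,'' arXiv:nlin/0604052, 2006.

\bibitem{MMP} K.~McGoff, S.~Mukherjee, and N.~S. Pillai, ``Statistical inference for dynamical systems: a review,'' \emph{Statist. Surveys}, vol.~9, 2015.

\bibitem{Ste} L.~A. Stefanski, ``Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models,'' \emph{Comm. Statist. Theory Methods}, vol.~18, 1989.

\bibitem{She} A.~A. Sherstov, ``Making polynomials robust to noise,'' \emph{Theory of Computing}, vol.~9, 2013.

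\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators~I}. Springer, 1983.

\bibitem{Pal} K.~J. Palmer, ``Exponential dichotomies, the shadowing lemma and transversal homoclinic points,'' \emph{Dynamics Reported}, vol.~1, 1988.

\bibitem{Wen} H.~Wendland, \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\bibitem{Tsu} M.~Tsujii, ``Decay of correlations in suspension semi-flows of angle-multiplying maps,'' \emph{Ergodic Theory Dynam. Systems}, vol.~28, 2008.

\bibitem{Fau} F.~Faure, ``Semiclassical origin of the spectral gap for transfer operators of a partially expanding map,'' \emph{Nonlinearity}, vol.~24, 2011.

\end{thebibliography}

\end{document}
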